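\documentclass[english,parskip=half]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{babel,lmodern,microtype,booktabs}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumptions}[theorem]{Assumptions}
\newcommand{\E}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large\bfseries Time discretization of a quasilinear parabolic control problem:\\ convergence rates for almost every target}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\textbf{Abstract.}
We consider the distributed optimal control, without control constraints, of a quasilinear parabolic equation such as the anisotropic Allen--Cahn equation in $d$ space dimensions. Blank and Meisinger showed that a subsequence of the optimal controls of the implicit time discretization converges. We prove convergence rates for all targets outside a Haar null set. The anisotropy is assumed strongly convex and the potential semiconvex and bounded below. Neither differentiability nor a second order condition is required.
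If the cost contains a space-time tracking term, then for almost every space-time target the optimal control is unique and the whole sequence of discrete optimal controls converges in $L^2$. Up to logarithms, the order is at least $1/(d+5)$ for initial states in the domain of the operator and $1/(4d+20)$ for initial states of finite energy. If the cost contains an end time term, the final states converge for almost every end time target, with corresponding orders $2/(d+3)$ and $1/(d+3)$. An example with end time tracking on nonuniform grids shows that for an exceptional target the convergence can be arbitrarily slow.
\end{abstract}

\noindent\textbf{Key words.} quasilinear parabolic equation, Allen--Cahn equation, optimal control, implicit discretization, error estimates, growth condition, prevalence

\noindent\textbf{AMS subject classification.} 35K59, 49J20, 49K40, 49M25, 65M15

\section{The optimization problem}\label{sec:intro}

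Phase-field models describe a growing crystal by an order parameter $y$ which follows the $L^2$-gradient flow of an energy
\[
\E(y)\coloneqq\int_\Omega A(\nabla y)+\psi(y)\,\mathrm dx .
\]
Steering the crystal by a source $u$ leads to the equation $\partial_ty-\nabla\cdot A'(\nabla y)+\psi'(y)=u$ with natural boundary conditions. The potential $\psi$ is usually not convex, and the anisotropy $A$ is usually not twice differentiable. The associated control problems are therefore nonconvex and nonsmooth.

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded Lipschitz domain, let $0<T<\infty$ and $Q\coloneqq(0,T)\times\Omega$. We set $\E=\infty$ on $L^2(\Omega)\setminus H^1(\Omega)$ and write $\partial\E$ for the subdifferential in $L^2(\Omega)$. Given weights $\alpha,\beta\ge0$, $\lambda>0$ and targets $y_\Omega\in L^2(\Omega)$, $y_Q\in L^2(Q)$, the problem reads
\begin{equation}\label{eq:P}
\begin{gathered}
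\min_{u\in L^2(Q)} J(u)\coloneqq G(y)+\frac\lambda2\|u\|_{L^2(Q)}^2,\\
G(y)\coloneqq\frac\alpha2\|y(T)-y_\Omega\|_{L^2(\Omega)}^2+\frac\beta2\|y-y_Q\|_{L^2(Q)}^2,
\end{gathered}
\end{equation}
where $y=S(u)\in H^1(0,T;L^2(\Omega))$ solves
\begin{equation}\label{eq:state}
\partial_ty+\xi=u,\qquad \xi\in\partial\E(y)\quad\text{a.e.\ in }(0,T),\qquad y(0)=y_0 .
\end{equation}
The following conditions are in force throughout.

\begin{assumptions}\label{assu}
There are $C_A,\omega>0$ with the following properties. The function $A:\R^d\to\R$ is such that $A-\frac{C_A}2|\cdot|^2$ is convex. The function $\psi:\R\to(-\infty,\infty]$ is lower semicontinuous and bounded below, and $\psi+\frac\omega2|\cdot|^2$ is convex. The initial state satisfies $\E(y_0)<\infty$. We put
\[
\kappa\coloneqq1\quad\text{if }\partial\E(y_0)\ne\emptyset,\qquad\kappa\coloneqq\tfrac12\quad\text{otherwise.}
\]
\end{assumptions}

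Blank and Meisinger \cite{BM} treat $(\alpha,\beta)=(1,0)$ and $(0,1)$ under stronger conditions, which include $A,\psi\in C^1$ and linear growth of $A'$. They discretize implicitly in time and prove that a subsequence of the discrete optimal controls $u_\tau$ converges to an optimal control as the maximal step size $\tau$ tends to zero \cite[Theorem~3.3, Remark~3.4]{BM}. Their proof uses compactness and gives no rate.

In this paper we obtain rates for almost every target. Here \emph{almost every} means outside a Haar null set, that is, a Borel set all of whose translates are null for one Borel probability measure \cite{Chr,HSY}. Our measures are explicit Gaussians, and an arbitrarily small Gaussian perturbation of any given target is almost surely not exceptional. Denote by $(\bar u,\bar y)$ an optimal pair and by $y_\tau$ the discrete state. Up to logarithmic factors, Theorem~\ref{th:main} gives the following orders in $\tau$, on arbitrary grids and without passing to a subsequence.
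\begin{center}
\begin{tabular}{llcc}
\toprule
error & valid for & $\kappa=1$ & $\kappa=\frac12$\\
\midrule
$\|u_\tau-\bar u\|_{L^2(Q)}$ & $\beta>0$, almost every $y_Q$ & $1/(d+5)$ & $1/(4d+20)$\\
$\|y_\tau-\bar y\|_{L^2(Q)}$ & $\beta>0$, almost every $y_Q$ & $3/(d+5)$ & $5/(4d+20)$\\
$\|y_\tau(T)-\bar y(T)\|_{L^2(\Omega)}$ & $\alpha>0$, almost every $y_\Omega$ & $2/(d+3)$ & $1/(d+3)$\\
\bottomrule
\end{tabular}
\end{center}
For $\beta=0$ we obtain no rate for the controls. In that case a vanishing tracking term with a generic auxiliary target makes the whole sequence of controls converge, for every $y_\Omega$ (Corollary~\ref{cor:select}). Theorem~\ref{th:slow} shows that \cite[Theorem~3.3]{BM} admits no rate that is valid for all data and grids.

Error estimates for nonconvex control problems normally assume a second order sufficient condition or a growth condition. See \cite{NV} for semilinear parabolic and \cite{CNR} for nonsmooth quasilinear elliptic equations. For the present problem, first order conditions are derived in \cite{BM2} after time discretization and regularization of $A$. We know of no earlier convergence rate for its optimal controls. Tracking problems may have several global solutions \cite{CH,Pig}, while generic or almost sure uniqueness is a classical theme \cite{Ste,KP}. Generic second order conditions are known in finite dimensions, for instance for semialgebraic problems \cite{DIL}. We prove that \eqref{eq:P} satisfies a growth condition of H\"older type for almost every target, in the control if $\beta>0$ and in the final state if $\alpha>0$.

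Several tools come from other work. The state error is controlled by the estimator of Nochetto, Savar\'e and Verdi \cite{NSV}. Composing a curve with a resolvent in order to estimate its action is a device of Ambrosio, Baradat and Brenier \cite{ABB}. Reversing time in the action is familiar from the Freidlin--Wentzell theory \cite{FW}. Lemma~\ref{lem:gauss} is a variant of the first moment bounds for near-maximizers of Gaussian processes due to Chatterjee, Dembo and Ding \cite{CDD} and Ota \cite{Ota}. We use it to control finitely many modes of the state. The main new step is to pass from these modes to the full state and to the control, for which we use no adjoint equation (Theorems~\ref{th:control} and~\ref{th:final}).

The paper is organized as follows. Section~\ref{sec:state} treats the state equation and its discretization. In Section~\ref{sec:almost} we show that discrete optimal controls are almost optimal for \eqref{eq:P}, and we compare almost optimal controls with each other. Section~\ref{sec:rates} contains the growth condition, the convergence rates and the example.

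\section{The time-continuous and the time-discretized state equation}\label{sec:state}

We write $H\coloneqq L^2(\Omega)$. Its scalar product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$, and those of $L^2(Q)$ carry the subscript $Q$. A dot denotes the time derivative. Constants $C$ may depend on $\Omega,T,A,\psi,y_0,\lambda$ and on upper bounds for $\alpha,\beta,\|y_\Omega\|,\|y_Q\|_Q$. A parameter $\tau$ or $\sigma$ is called \emph{small} if it lies below a positive threshold with the same dependence. This threshold is always at most $\min\{1,1/(8\omega)\}$.

Adding constants, we may assume $A,\psi\ge0$. Since $A$ grows at least quadratically, $\|\nabla x\|^2\le C(1+\E(x))$ and $\E$ is lower semicontinuous on $H$. By definition, $\partial\E+\omega\,\mathrm{Id}$ is the subdifferential of the convex functional $\E+\frac\omega2\|\cdot\|^2$. The strong convexity of $A$ gives, for $\xi\in\partial\E(x)$ and $\E(v)<\infty$,
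\begin{equation}\label{eq:subgrad}
\E(v)\ge\E(x)+(\xi,v-x)+\frac{C_A}2\|\nabla(v-x)\|^2-\frac\omega2\|v-x\|^2 .
\end{equation}

We use the following facts from \cite[Lemme~3.3, Th\'eor\`eme~3.6, Proposition~3.12]{Bre}. For $a\in[0,T)$, $u\in L^2(a,T;H)$ and a value $y(a)$ of finite energy, the inclusion in \eqref{eq:state} has exactly one solution $y\in H^1(a,T;H)$. Moreover $\E(y(\cdot))$ is absolutely continuous with derivative $(\xi,\dot y)$. Hence
\begin{equation}\label{eq:action}
\frac12\int_a^T\|\dot y\pm\xi\|^2=\frac12\int_a^T\big(\|\dot y\|^2+\|\xi\|^2\big)\pm\big(\E(y(T))-\E(y(a))\big).
\end{equation}
Using this on each interval $(0,t)$, we find for $y=S(u)$
\begin{equation}\label{eq:apriori}
\|\dot y\|_Q+\|\xi\|_Q+\sup_t\|y(t)\|_{H^1(\Omega)}\le C(1+\|u\|_Q).
\end{equation}
Let $z$ be the difference of two solutions and $w$ the difference of their controls. By \eqref{eq:subgrad},
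\begin{equation}\label{eq:diff}
\frac12\frac{\mathrm d}{\mathrm dt}\|z\|^2+C_A\|\nabla z\|^2\le(w,z)+\omega\|z\|^2,
\end{equation}
and therefore
\begin{equation}\label{eq:stab}
\|z(t)\|\le C\Big(\|z(a)\|+\int_a^t\|w\|\Big),\qquad a\le t\le T.
\end{equation}
If $a=0$ and $z(0)=0$, then $\|z\|_Q\le C\|w\|_Q$, and \eqref{eq:diff} yields
\begin{equation}\label{eq:interp}
\max_t\|z(t)\|^2+\|z\|_{L^2(0,T;H^1(\Omega))}^2\le C\|w\|_Q\|z\|_Q .
\end{equation}

We shall also need approximate subgradients. For $\E(x)<\infty$ and $\eps\ge0$ we write $\eta\in\partial_\eps\E(x)$ if
\[
\E(v)\ge\E(x)+(\eta,v-x)-\omega\|v-x\|^2-\eps\qquad\forall v\in H.
\]
For $\xi'\in\partial\E(x')$ let
\[
B(x;x',\xi')\coloneqq\E(x)-\E(x')-(\xi',x-x')+\omega\|x-x'\|^2 .
\]
This function is convex in $x$, vanishes at $x'$, and is at least $\frac{C_A}2\|\nabla(x-x')\|^2$. From \eqref{eq:subgrad} and $\frac12\|v-x'\|^2\le\|v-x\|^2+\|x-x'\|^2$ we get, whenever $\E(x)<\infty$,
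\begin{equation}\label{eq:transport}
\xi'\in\partial_\eps\E(x)\qquad\text{with }\eps=B(x;x',\xi').
\end{equation}
For $0<\sigma\le1/(8\omega)$, the resolvent $R_\sigma x$ is the unique minimizer of $\E+\frac1{2\sigma}\|\cdot-x\|^2$.

\begin{lemma}\label{lem:res}
Let $q\coloneqq1+8\omega\sigma\le2$. For $x\in H$ put $\tilde x\coloneqq R_\sigma x$ and $\tilde\xi\coloneqq(x-\tilde x)/\sigma\in\partial\E(\tilde x)$, and likewise for $x'$. Then
\begin{gather}
\|\tilde x-\tilde x'\|^2+2\sigma\big(B(\tilde x;\tilde x',\tilde\xi')+B(\tilde x';\tilde x,\tilde\xi)\big)\le q\|x-x'\|^2,\label{eq:R1}\\
\E(\tilde x)+\frac1{2\sigma}\|x-\tilde x\|^2\le\E(x).\label{eq:R2}
\end{gather}
If $\eta\in\partial_\eps\E(x)$, then in addition
\begin{equation}\label{eq:R3}
\|\tilde\xi\|^2\le q\Big(\|\eta\|^2+\frac{2\eps}\sigma\Big),\qquad\E(x)-\E(\tilde x)\le4\big(\sigma\|\eta\|^2+\eps\big).
\end{equation}
\end{lemma}

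\begin{proof}
The sum $D\ge0$ of the two $B$-terms equals $(\tilde\xi-\tilde\xi',\tilde x-\tilde x')+2\omega\|\tilde x-\tilde x'\|^2$. Expanding $x-x'=\tilde x-\tilde x'+\sigma(\tilde\xi-\tilde\xi')$ gives $\|x-x'\|^2\ge(1-4\omega\sigma)\|\tilde x-\tilde x'\|^2+2\sigma D$, which implies \eqref{eq:R1}. The minimality of $\tilde x$ gives \eqref{eq:R2}. By \eqref{eq:subgrad} and the definition of $\partial_\eps\E$,
\[
\sigma\|\tilde\xi\|^2-\tfrac\omega2\sigma^2\|\tilde\xi\|^2\le\E(x)-\E(\tilde x)\le\sigma(\eta,\tilde\xi)+\omega\sigma^2\|\tilde\xi\|^2+\eps .
\]
Young's inequality yields $(1-3\omega\sigma)\|\tilde\xi\|^2\le\|\eta\|^2+2\eps/\sigma$, and so the first bound in \eqref{eq:R3}. Inserting it on the right gives the second.
\end{proof}

We now introduce the discretization of \cite{BM}. Let $0=t_0<\dots<t_N=T$, $I_j\coloneqq(t_{j-1},t_j]$ and $\tau_j\coloneqq t_j-t_{j-1}$, and let $\tau\coloneqq\max_j\tau_j$ be small. The space $U_\tau\subset L^2(Q)$ consists of the functions that are constant in time on each $I_j$. For $u_\tau\in U_\tau$ with values $u_j$, the scheme
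\begin{equation}\label{eq:scheme}
\frac{y_j-y_{j-1}}{\tau_j}+\xi_j=u_j,\qquad\xi_j\in\partial\E(y_j),\qquad j=1,\dots,N,
\end{equation}
has the unique solution $y_j=R_{\tau_j}(y_{j-1}+\tau_ju_j)$. Let $y_\tau=S_\tau(u_\tau)$ and $\xi_\tau$ be the step functions with values $y_j$ and $\xi_j$ on $I_j$, where $y_\tau(0)=y_0$. Let $\hat y_\tau$ be the piecewise linear interpolant of the $y_j$. The discrete problem is
\begin{equation}\label{eq:Ptau}
\min_{u_\tau\in U_\tau}J_\tau(u_\tau)\coloneqq G(S_\tau(u_\tau))+\frac\lambda2\|u_\tau\|_Q^2 .
\end{equation}
Replacing $y_Q$ by its averages over the $I_j$ changes $J_\tau$ only by a constant. With $B_j\coloneqq B(y_{j-1};y_j,\xi_j)$ and $\B\coloneqq\sum_jB_j$, squaring \eqref{eq:scheme} gives
\begin{equation}\label{eq:daction}
\frac12\|u_\tau\|_Q^2=\sum_{j=1}^N\Big(\frac{1-2\omega\tau_j}{2\tau_j}\|y_j-y_{j-1}\|^2+\frac{\tau_j}2\|\xi_j\|^2+B_j\Big)+\E(y_N)-\E(y_0).
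\end{equation}
The next lemma is the estimate of \cite{NSV} in our notation.

\begin{lemma}\label{lem:nsv}
Let $\|u_\tau\|_Q\le M$. Then $\xi_\tau(t)\in\partial_{\eps(t)}\E(\hat y_\tau(t))$ for a function $\eps\ge0$ with $\int_0^T\eps\le\frac\tau2\B$. With $C$ depending also on $M$,
\begin{gather}
\|\hat y_\tau\|_{H^1(0,T;H)}+\|\xi_\tau\|_Q+\B\le C,\qquad\|\hat y_\tau-y_\tau\|_Q\le C\tau,\label{eq:dapriori}\\
\max_t\|S(u_\tau)(t)-\hat y_\tau(t)\|^2\le C\tau\B .\label{eq:nsv}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:transport} and the convexity of $B$ we can take $\eps(t)=\frac{t_j-t}{\tau_j}B_j$ on $I_j$. The bounds \eqref{eq:dapriori} follow from \eqref{eq:daction}. Let $y=S(u_\tau)$, $\xi=u_\tau-\dot y$ and $e=y-\hat y_\tau$, so that $\dot e=\xi_\tau-\xi$ and $e(0)=0$. Adding the subgradient inequalities for $\xi$ and $\xi_\tau$ gives $(\dot e,e)\le\frac32\omega\|e\|^2+\eps$. Gronwall's lemma yields \eqref{eq:nsv}.
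\end{proof}

\begin{remark}
The conditions of \cite[Assumptions~1.1]{BM} imply Assumptions~\ref{assu}. The weak solutions constructed there satisfy $\dot y,\psi'(y)\in L^2(Q)$. Integrating the tangent inequalities for $A$ and $\psi$ shows that they solve \eqref{eq:state}, and the same applies to \eqref{eq:scheme}. By uniqueness, $S$ and $S_\tau$ are the solution operators of \cite{BM}. Assumptions~\ref{assu} also admit the obstacle potential and the logarithmic potential.
\end{remark}

\section{Almost optimal controls in the time-discretized and in the continuous setting}\label{sec:almost}

Let $J^*$ and $J_\tau^*$ be the infima in \eqref{eq:P} and \eqref{eq:Ptau}. If $u_n\rightharpoonup u$ in $L^2(Q)$, then $(S(u_n))$ is relatively compact in $C([0,T];H)$ by \eqref{eq:apriori}. Its only limit point is $S(u)$, because maximal monotone graphs are strongly-weakly closed. Along a weakly convergent minimizing sequence the norms of the controls must therefore converge to the norm of the limit. So every minimizing sequence of $J$ has a subsequence converging strongly to an optimal control. In the same way $J_\tau^*$ is attained.

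For $0\le\delta\le1$ we call $u$ \emph{$\delta$-optimal} if $J(u)\le J^*+\delta$. Comparison with the control $0$ shows $\|u\|_Q\le C$ for such $u$. We often use that
\begin{equation}\label{eq:G}
|G(y)-G(x)|\le C(e+e^2),\qquad e\coloneqq\|y(T)-x(T)\|+\|y-x\|_Q,
\end{equation}
whenever $\|x(T)\|+\|x\|_Q\le C$. For a curve $x$ and a function $\eta\in L^2(Q)$ we define
\[
\mathcal I_a(x,\eta)\coloneqq G(x)+\lambda\big(\E(x(T))-\E(x(a))\big)+\frac\lambda2\int_a^T\big(\|\dot x\|^2+\|\eta\|^2\big).
\]
By \eqref{eq:action}, solutions of \eqref{eq:state} satisfy $\mathcal I_a(y,\xi)=J(u)-\frac\lambda2\int_0^a\|u\|^2$. The following lemma bounds $\mathcal I_a$ from below when $\eta$ is only an approximate subgradient.

\begin{lemma}\label{lem:smooth}
Let $\|x\|_{H^1(0,T;H)}+\|\eta\|_Q\le M$ and $\E(x(T))<\infty$. Assume $\eta(t)\in\partial_{\eps(t)}\E(x(t))$ for a.e.\ $t$, where $\eps\in L^1(0,T)$. Let $a\in[0,T)$, $\eta_a\in\partial_{\eps_a}\E(x(a))$ and $\rho\coloneqq\max_{t\le a}\|x(t)-S(0)(t)\|$. Then, for small $\sigma$, the curve $\tilde x\coloneqq R_\sigma x$ satisfies
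\[
J^*+\lambda C_A\sigma\int_a^T\|\nabla\dot{\tilde x}\|^2\le\mathcal I_a(x,\eta)+\frac{3\lambda}{2\sigma}\int_0^T\eps+C\big(\sigma+\rho+\sigma\|\eta_a\|^2+\eps_a\big).
\]
Here $C$ and the threshold for $\sigma$ depend also on $M$.
\end{lemma}

\begin{proof}
Applying \eqref{eq:R1} to the increments of $x$ shows that $\tilde x\in H^1(0,T;H^1(\Omega))$ and
\[
\|\dot{\tilde x}\|^2+2\sigma C_A\|\nabla\dot{\tilde x}\|^2\le q\|\dot x\|^2\qquad\text{a.e.}
\]
Put $\tilde\xi\coloneqq(x-\tilde x)/\sigma$. Define the control $\tilde u$ as $0$ on $(0,a)$ and as $\dot{\tilde x}+\tilde\xi$ on $(a,T)$. Let $b\coloneqq\sigma\|\eta_a\|^2+\eps_a$ and $e_T\coloneqq\|x(T)-\tilde x(T)\|$. By \eqref{eq:action}, \eqref{eq:R2} and \eqref{eq:R3},
\begin{multline*}
\frac12\|\tilde u\|_Q^2+C_A\sigma\int_a^T\|\nabla\dot{\tilde x}\|^2\\
\le q\int_a^T\Big(\frac12\|\dot x\|^2+\frac12\|\eta\|^2+\frac\eps\sigma\Big)+\E(x(T))-\E(x(a))-\frac{e_T^2}{2\sigma}+4b .
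\end{multline*}
By \eqref{eq:R3}, the number $e_0\coloneqq\|x-\tilde x\|_Q+\|x(a)-\tilde x(a)\|$ satisfies $e_0^2\le C\sigma(\sigma+b+\int_0^T\eps)$. Hence $e_0+e_0^2\le C(\sigma+b+\int_0^T\eps)$.

On $[0,a]$ we have $S(\tilde u)=S(0)$. On $[a,T]$ the curves $S(\tilde u)$ and $\tilde x$ have the same control, so they differ by at most $C(\rho+e_0)$ by \eqref{eq:stab}. Since $\rho\le C$, \eqref{eq:G} gives
\[
G(S(\tilde u))\le G(x)+C\Big(e_T+e_T^2+\rho+\sigma+b+\int_0^T\eps\Big).
\]
For small $\sigma$ we have $C(e_T+e_T^2)-\frac\lambda{2\sigma}e_T^2\le C'\sigma$ and $\frac{\lambda q}\sigma+C\le\frac{3\lambda}{2\sigma}$. The claim now follows from $J^*\le J(\tilde u)$.
\end{proof}

As a first application, discrete minimizers are almost optimal for \eqref{eq:P}. They need not be computed exactly.

\begin{theorem}\label{th:value}
Let $\tau$ be small and let $u_\tau\in U_\tau$ satisfy $J_\tau(u_\tau)\le J_\tau^*+\tau^\kappa$. Then
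\[
J(u_\tau)-J^*\le C\tau^\kappa,\qquad\max_t\|S(u_\tau)(t)-\hat y_\tau(t)\|\le C\tau^\kappa .
\]
\end{theorem}

\begin{proof}
We have $\|u_\tau\|_Q\le C$ because $J_\tau(0)\le C$. By Lemma~\ref{lem:nsv} and \eqref{eq:G}, it suffices to show $J_\tau^*\le J^*+C\tau^\kappa$ and, if $\kappa=1$, that $\B\le C\tau$ for the control $u_\tau$. Let $\bar u$ be optimal, $\bar y=S(\bar u)$ and $\bar\xi=\bar u-\dot{\bar y}$.

\emph{Step 1: $J_\tau^*\le J^*+C\sqrt\tau$.}
Let $v\in U_\tau$ consist of the averages of $\bar u$ over the $I_j$, so that $\|v\|_Q\le\|\bar u\|_Q$. The function $W(t)\coloneqq\int_0^t(\bar u-v)$ vanishes at the grid points. Hence $\max_t\|W(t)\|^2+\|W\|_Q\le C\tau$. For $z=\bar y-S(v)$ we obtain from \eqref{eq:apriori}
\[
\int_0^t(\bar u-v,z)=(W(t),z(t))-\int_0^t(W,\dot z)\le\tfrac14\|z(t)\|^2+C\tau .
\]
Now \eqref{eq:diff} and Gronwall's lemma give $\max_t\|z(t)\|\le C\sqrt\tau$. With Lemma~\ref{lem:nsv} and \eqref{eq:G} we conclude $J_\tau(v)\le J^*+C\sqrt\tau$.

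\emph{Step 2: if $\kappa=1$, then $J_\tau^*\le J^*+C\tau$.}
We use Lemma~\ref{lem:res} with $\sigma=\tau$ and apply the resolvent twice. For $j=0,\dots,N$ let
\[
x\coloneqq R_\tau\bar y,\quad\zeta\coloneqq\frac{\bar y-x}\tau,\quad x_j\coloneqq x(t_j),\quad Y_j\coloneqq R_\tau x_j,\quad\Xi_j\coloneqq\frac{x_j-Y_j}\tau .
\]
The $Y_j$ solve \eqref{eq:scheme} with initial value $Y_0$ and the control $v\in U_\tau$ given by $v_j\coloneqq(Y_j-Y_{j-1})/\tau_j+\Xi_j$. Choose $s_j\in(t_{j-1},t_j)$ with $\bar\xi(s_j)\in\partial\E(\bar y(s_j))$ and $\tau_j\|\bar\xi(s_j)\|^2\le\int_{I_j}\|\bar\xi\|^2$. Put $\eps_j\coloneqq B(x_j;x(s_j),\zeta(s_j))$.

Since $\tau_j\le\tau$, \eqref{eq:R1} gives
\[
\frac{\|Y_j-Y_{j-1}\|^2}{2\tau_j}+B(Y_{j-1};Y_j,\Xi_j)\le q\,\frac{\|x_j-x_{j-1}\|^2}{2\tau_j}.
\]
By \eqref{eq:transport} we have $\zeta(s_j)\in\partial_{\eps_j}\E(x_j)$, so two applications of \eqref{eq:R3} give
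\[
\frac{\tau_j}2\|\Xi_j\|^2\le q\Big(\frac{\tau_j}2\|\zeta(s_j)\|^2+\eps_j\Big)\le\frac{q^2}2\int_{I_j}\|\bar\xi\|^2+q\eps_j .
\]
The Cauchy--Schwarz inequality and \eqref{eq:R1} give
\[
\frac{\|x_j-x_{j-1}\|^2}{2\tau_j}+\eps_j\le\frac{\|x(s_j)-x_{j-1}\|^2}{2(s_j-t_{j-1})}+\frac{\|x_j-x(s_j)\|^2+2\tau\eps_j}{2(t_j-s_j)}\le\frac q2\int_{I_j}\|\dot{\bar y}\|^2 .
\]
By these three estimates, the sum in \eqref{eq:daction} for $(Y_j)$ is at most $\frac{q^2}2(\|\dot{\bar y}\|_Q^2+\|\bar\xi\|_Q^2)$. In particular $\sum_j\tau_j\|\Xi_j\|^2\le C$.

As $\partial\E(y_0)\neq\emptyset$, \eqref{eq:R3} yields $\|Y_0-y_0\|+\E(y_0)-\E(Y_0)\le C\tau$. With $e_T\coloneqq\|Y_N-\bar y(T)\|$, two applications of \eqref{eq:R2} yield $\E(Y_N)\le\E(\bar y(T))-e_T^2/(4\tau)$. Comparing \eqref{eq:daction} with \eqref{eq:action}, we arrive at
\[
\frac12\|v\|_Q^2\le\frac12\|\bar u\|_Q^2+C\tau-\frac{e_T^2}{4\tau}.
\]
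On $I_j$ we have $Y_j-\bar y(t)=-\tau\Xi_j+(x_j-x(t))-\tau\zeta(t)$, and this function has norm at most $C\tau$ in $L^2(Q)$. By \eqref{eq:R1}, changing the initial value from $Y_0$ to $y_0$ moves each $Y_j$ by at most $e^{4\omega T}\|Y_0-y_0\|\le C\tau$. Hence \eqref{eq:G} gives
\[
J_\tau(v)\le J^*+C(\tau+e_T+e_T^2)-\frac{\lambda e_T^2}{4\tau}\le J^*+C'\tau .
\]

\emph{Step 3: if $\kappa=1$, then $\B\le C\tau$.}
By \eqref{eq:daction}, \eqref{eq:dapriori} and Step~2,
\[
\mathcal I_0(\hat y_\tau,\xi_\tau)+\lambda\B\le J_\tau(u_\tau)+C\tau\le J^*+C'\tau .
\]
We apply Lemma~\ref{lem:smooth} to $(\hat y_\tau,\xi_\tau)$ with $\sigma=\tau$, $a=\rho=\eps_a=0$, a fixed $\eta_a\in\partial\E(y_0)$, and $\eps$ from Lemma~\ref{lem:nsv}. This gives $J^*\le\mathcal I_0(\hat y_\tau,\xi_\tau)+\frac34\lambda\B+C\tau$. Together the two inequalities show $\B\le C\tau$.
\end{proof}

The second application concerns the regularity of optimal states.

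\begin{lemma}\label{lem:reg}
Let $p\coloneqq2\kappa-1\in\{0,1\}$. Every optimal state satisfies $\|\bar y\|_{H^1(0,T;H^p(\Omega))}\le C$.
\end{lemma}

\begin{proof}
For $p=0$ this is \eqref{eq:apriori}. For $p=1$ apply Lemma~\ref{lem:smooth} to $(\bar y,\bar\xi)$ with $\eps=0$, $a=\rho=\eps_a=0$ and $\eta_a\in\partial\E(y_0)$. Since $\mathcal I_0(\bar y,\bar\xi)=J^*$, we get $\|\nabla\partial_tR_\sigma\bar y\|_Q\le C$. By \eqref{eq:R3}, $R_\sigma\bar y\to\bar y$ in $L^2(Q)$ as $\sigma\to0$, and the bound passes to the limit.
\end{proof}

The third application shows that an almost optimal control is determined by its state in a H\"older continuous way.

\begin{theorem}\label{th:control}
If $u^1$ and $u^2$ are $\delta$-optimal, then
\[
\|u^1-u^2\|_Q\le C\Big(\sqrt\delta+\|S(u^1)-S(u^2)\|_Q^{\kappa/(2+\kappa)}\Big).
\]
\end{theorem}

\begin{proof}
Let $y^i=S(u^i)$, $\xi^i=u^i-\dot y^i$, $z=y^1-y^2$ and $w=u^1-u^2$. We consider the midpoints $x\coloneqq\frac12(y^1+y^2)$ and $\eta\coloneqq\frac12(\xi^1+\xi^2)$. Put
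\[
\bar\E\coloneqq\tfrac12\big(\E(y^1)+\E(y^2)\big),\qquad\eps\coloneqq\tfrac14(\xi^1-\xi^2,z)+\tfrac\omega2\|z\|^2 .
\]
Semiconvexity gives $\E(x)\le\bar\E+\frac\omega8\|z\|^2$ at all times. At almost all times,
\[
0\le\frac12\sum_{i=1}^2B(x;y^i,\xi^i)=\E(x)-\bar\E+\eps-\frac\omega4\|z\|^2\le\eps .
\]
At these times, averaging \eqref{eq:transport} over $i$, we thus have
\begin{equation}\label{eq:mid}
\eta\in\partial_\eps\E(x),\qquad\bar\E-\E(x)\le\eps .
\end{equation}
Since $\xi^1-\xi^2=w-\dot z$ and $z(0)=0$, \eqref{eq:interp} gives
\begin{equation}\label{eq:epsint}
\|z(T)\|^2+\int_0^T\eps\le C\|w\|_Q\|z\|_Q .
\end{equation}

Let $\sigma$ be small. If $\kappa=1$, take $a=\eps_a=0$ and a fixed $\eta_a\in\partial\E(y_0)$. If $\kappa=\frac12$, choose $a\in(0,\sqrt\sigma)$ at which \eqref{eq:mid} holds and $\sigma\|\eta\|^2+\eps$ does not exceed its mean over $(0,\sqrt\sigma)$, and put $\eta_a\coloneqq\eta(a)$, $\eps_a\coloneqq\eps(a)$. In both cases
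\begin{equation}\label{eq:choice}
\bar\E(a)-\E(x(a))\le\eps_a,\qquad a+\sigma\|\eta_a\|^2+\eps_a\le C\sigma^\kappa+\frac1\sigma\int_0^T\eps .
\end{equation}

Let $m_a\coloneqq\int_0^a(\|u^1\|^2+\|u^2\|^2)$. The mean of the two numbers $\mathcal I_a(y^i,\xi^i)$ is at most $J^*+\delta-\frac\lambda4m_a$. The convexity of $G$ and the parallelogram identity therefore give
\begin{align*}
\mathcal I_a(x,\eta)&\le J^*+\delta-\frac\lambda4m_a-\frac\lambda8\int_a^T\big(\|\dot z\|^2+\|\xi^1-\xi^2\|^2\big)+\frac{\lambda\omega}8\|z(T)\|^2+\lambda\eps_a\\
&\le J^*+\delta-\frac\lambda8m_a-\frac\lambda{16}\|w\|_Q^2+\frac{\lambda\omega}8\|z(T)\|^2+\lambda\eps_a .
\end{align*}
We insert this into Lemma~\ref{lem:smooth}. By \eqref{eq:stab} we have $\rho\le C\sqrt{a\,m_a}$, so the term $C\rho$ is at most $\frac\lambda8m_a+C'a$. With \eqref{eq:epsint} and \eqref{eq:choice} we obtain
\[
\frac\lambda{16}\|w\|_Q^2\le\delta+C\sigma^\kappa+\frac C\sigma\|w\|_Q\|z\|_Q .
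\]
Hence $\|w\|_Q^2\le C(\delta+\sigma^\kappa+\sigma^{-2}\|z\|_Q^2)$. If $z=0$, let $\sigma\to0$. Otherwise take $\sigma=c\|z\|_Q^{2/(2+\kappa)}$, which is small for a suitable $c>0$ because $\|z\|_Q\le C$.
\end{proof}

Two almost optimal states that are close at time $T$ are not known to be close before. To compare their final values we use a competitor that is built backwards in time.

\begin{theorem}\label{th:final}
If $u^1$ and $u^2$ are $\delta$-optimal and $z=S(u^1)-S(u^2)$, then
\[
\|z(T)\|_{H^1(\Omega)}^2\le C\big(\delta+\|z(T)\|\big).
\]
\end{theorem}

\begin{proof}
Let $x$ be the midpoint of the two final states and $e\coloneqq\|z(T)\|\le C$. Let $u$ be either control, $y=S(u)$ and $\xi=u-\dot y$. By \eqref{eq:apriori} there is $a\in(0,T)$ with $\xi(a)\in\partial\E(y(a))$ and $\|\xi(a)\|\le C$. After reversing time, the problem
\[
-\dot Y+\Xi=-\dot y+\xi,\qquad\Xi\in\partial\E(Y)\quad\text{in }(a,T),\qquad Y(T)=x
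\]
has the form \eqref{eq:state}. It thus has a solution, and $\max_{[a,T]}\|Y-y\|\le Ce$ by \eqref{eq:stab}. Using \eqref{eq:action} with both signs, and then \eqref{eq:subgrad} at $y(a)$, we get
\begin{align*}
\frac12\int_a^T\big(\|\dot Y+\Xi\|^2-\|u\|^2\big)&=2\big(\E(x)-\E(y(T))\big)-2\big(\E(Y(a))-\E(y(a))\big)\\
&\le2\big(\E(x)-\E(y(T))\big)+Ce .
\end{align*}
Let $v$ equal $u$ on $(0,a)$ and $\dot Y+\Xi$ on $(a,T)$. Then $S(v)=y$ on $[0,a]$, and $\|S(v)-Y\|\le Ce$ on $[a,T]$ by \eqref{eq:stab}. Hence
\[
J^*\le J(v)\le J^*+\delta+2\lambda\big(\E(x)-\E(y(T))\big)+Ce .
\]
We add these inequalities for $u^1$ and $u^2$. By Assumptions~\ref{assu}, the two energy differences sum to at most $-\frac{C_A}4\|\nabla z(T)\|^2+\frac\omega4e^2$. Since $e^2\le Ce$, the claim follows.
\end{proof}

\section{Convergence rates for almost every target}\label{sec:rates}

The optimal value is, up to a quadratic term, a concave function of the target, and almost optimal states are its approximate supergradients up to a negative factor. We therefore begin with a lemma on convex functions. As explained in Section~\ref{sec:intro}, its mechanism is known from \cite{CDD,Ota}. We prove the weighted form that we need.

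Let $X$ be a separable Hilbert space with orthonormal basis $(e_k)$. In the lemma, $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $X$. Let $\Theta\coloneqq\sum_k\gamma_k\theta_ke_k$, where $\gamma_k>0$, $\sum_k\gamma_k^2<\infty$, and the $\theta_k$ are independent standard normal variables. We call $y$ a $\delta$-subgradient of $\phi$ at $g$ if $\phi(g+h)\ge\phi(g)+(y,h)-\delta$ for all $h\in X$.

\begin{lemma}\label{lem:gauss}
Let $\phi:X\to\R$ be convex and $\nu_k\ge1$. Assume that $\phi$ has at each $g$ a subgradient $y(g)$ such that $\sum_k\nu_k^2(y(g),e_k)^2$ is bounded for $g$ in bounded sets. For $i\in\mathbb N$ let $\Lambda_i$ be a finite index set with associated orthogonal projection $P_i$. Let $K_i\ge1$ and $\delta_i>0$ satisfy
\[
\sum_{k\in\Lambda_i}(\gamma_k\nu_k)^{-2}\le K_i^2,\qquad\delta_i|\Lambda_i|\to0 .
\]
Then there is a Borel set $\mathcal N\subset X$ with the following properties.
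\begin{enumerate}
\item[(i)] $\mathbb P(g_0+c\,\Theta\in\mathcal N)=0$ for all $g_0\in X$ and $c>0$.
\item[(ii)] For $g\notin\mathcal N$ there is $C_g$ such that $\|P_i(y-y')\|\le C_g\,i^2\sqrt{\delta_iK_i}$ for all large $i$ and all $\delta_i$-subgradients $y,y'$ of $\phi$ at $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $M\in\mathbb N$ let
\[
\phi_M(g)\coloneqq\sup_{\|g'\|\le M}\big(\phi(g')+(y(g'),g-g')\big).
\]
This function is convex and equals $\phi$ for $\|g\|\le M$. It is Lipschitz continuous, with some constant $L_M$, for the norm $\|h\|_*\coloneqq(\sum_k\nu_k^{-2}(h,e_k)^2)^{1/2}\le\|h\|$. Put $s_i\coloneqq\sqrt{\delta_i/K_i}$ and $h_i\coloneqq s_i\sum_{k\in\Lambda_i}\theta_k'e_k$, where the $\theta_k'$ are further independent standard normal variables. The function
\[
\Delta_i^M(g)\coloneqq\mathbb E\,\phi_M(g+h_i)-\phi_M(g)
\]
is continuous and nonnegative. Let $\mathcal N$ be the set of all $g$ for which $\sum_i\Delta_i^M(g)/(i^2\delta_i)=\infty$ for some $M$.

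The variable $c\,\Theta+h_i$ has the same law as $c\,\Theta+b_i$, where
\[
b_i\coloneqq\sum_{k\in\Lambda_i}\Big(\sqrt{c^2\gamma_k^2+s_i^2}-c\gamma_k\Big)\theta_ke_k .
\]
The bracket is at most $s_i^2/(2c\gamma_k)$. Hence
\[
\mathbb E\,\Delta_i^M(g_0+c\,\Theta)\le L_M\,\mathbb E\|b_i\|_*\le\frac{L_Ms_i^2K_i}{2c}=\frac{L_M\delta_i}{2c}.
\]
So each series defining $\mathcal N$ has finite expectation at $g_0+c\,\Theta$, which proves (i).

Let $g\notin\mathcal N$ and $M\ge\|g\|+1$. The second difference $\phi_M(g+h)+\phi_M(g-h)-2\phi_M(g)$ is nonnegative for all $h$. If $\|h\|\le1$, it is at least $|(y-y',h)|-2\delta_i$. By the symmetry of $h_i$ and the Cauchy--Schwarz inequality,
\begin{align*}
2\Delta_i^M(g)+2\delta_i&\ge\mathbb E\big[|(y-y',h_i)|\,\mathbf 1_{\{\|h_i\|\le1\}}\big]\\
&\ge s_i\|P_i(y-y')\|\Big(\sqrt{2/\pi}-\mathbb P(\|h_i\|>1)^{1/2}\Big).
\end{align*}
Here $\mathbb P(\|h_i\|>1)\le s_i^2|\Lambda_i|\to0$ and $\Delta_i^M(g)\le C_g\,i^2\delta_i$. This proves (ii).
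\end{proof}

We can now prove the growth condition. From here on, constants and thresholds may depend on all data, including the individual targets.

\begin{theorem}\label{th:growth}
Let Assumptions~\ref{assu} hold.
\begin{enumerate}
\item[(a)] Let $\beta>0$ and fix $y_\Omega$. For almost every $y_Q\in L^2(Q)$ the optimal pair $(\bar u,\bar y)$ is unique, and for small $\delta>0$ every $\delta$-optimal $u$ satisfies
\[
\|u-\bar u\|_Q\le C|\log\delta|^4\,\delta^{\frac\kappa{d+5}},\qquad\|S(u)-\bar y\|_Q\le C|\log\delta|^4\,\delta^{\frac{2+\kappa}{d+5}} .
\]
\item[(b)] Let $\alpha>0$ and fix $y_Q$. For almost every $y_\Omega\in L^2(\Omega)$ all optimal states have the same final value $\bar y(T)$, and for small $\delta>0$ every $\delta$-optimal $u$ satisfies
\[
\|S(u)(T)-\bar y(T)\|\le C|\log\delta|^3\,\delta^{\frac2{d+3}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(\varphi_n)_{n\ge1}$ and $(c_m)_{m\ge1}$ be orthonormal bases of Neumann eigenfunctions of the Laplacian on $\Omega$ and on $(0,T)$, ordered by their eigenvalues. The eigenvalues on $\Omega$ satisfy $1+\mu_n\ge n^{2/d}/C$. This standard bound follows from the min-max principle by extending $H^1$-functions to a cube. Hence
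\begin{equation}\label{eq:weyl}
\sum_nn^{2/d}(v,\varphi_n)^2\le C\|v\|_{H^1(\Omega)}^2,
\end{equation}
and likewise on $(0,T)$ with weights $m^2$. We put $\gamma_n\coloneqq n^{-1/2}/\log(1+n)$ and $\ell=\ell_i\coloneqq2^{-i}$.

(a) Write $J^*(g)$ for the optimal value with $y_Q=g$. Then
\[
\phi(g)\coloneqq\tfrac12\|g\|_Q^2-J^*(g)/\beta=\sup_u\big((g,S(u))_Q-F(u)\big)
\]
with a functional $F$ that does not depend on $g$. So $\phi$ is convex on $X=L^2(Q)$, and the state of a $\delta$-optimal control is a $\delta/\beta$-subgradient. With $p=2\kappa-1$ we choose
\begin{gather*}
e_{mn}=c_m\varphi_n,\qquad\gamma_{mn}=\gamma_m\gamma_n,\qquad\nu_{mn}=m\,n^{p/d},\\
\Lambda_i=\{(m,n):m\le\ell^{-3},\ n\le\ell^{-d}\},\qquad\delta_i=\ell^{d+5}/\beta .
\end{gather*}
By Lemma~\ref{lem:reg} and \eqref{eq:weyl}, optimal states satisfy the weighted bound required in Lemma~\ref{lem:gauss}. Moreover $\delta_i|\Lambda_i|=\ell^2/\beta\to0$. Since $p\le d$,
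\[
\sum_{(m,n)\in\Lambda_i}(\gamma_{mn}\nu_{mn})^{-2}=\sum_{m\le\ell^{-3}}\frac{\log^2(1+m)}m\sum_{n\le\ell^{-d}}n^{2-2p/d}\,\frac{\log^2(1+n)}n\le Ci^6\ell^{2p-2d}.
\]
So we may take $K_i=Ci^3\ell^{p-d}$.

Let $y_Q\notin\mathcal N$ and let $i$ be large. Let $u^1,u^2$ be $\ell^{d+5}$-optimal, $w=u^1-u^2$ and $z=S(u^1)-S(u^2)$. As $(5+p)/2=2+\kappa$, Lemma~\ref{lem:gauss} gives $\|P_iz\|_Q\le Ci^4\ell^{2+\kappa}$. By \eqref{eq:weyl}, \eqref{eq:apriori} and \eqref{eq:interp}, the remaining modes satisfy
\[
\|z-P_iz\|_Q\le C\ell^3\|z\|_{H^1(0,T;H)}+C\ell\|z\|_{L^2(0,T;H^1(\Omega))}\le C\ell^3+C\ell\,\|w\|_Q^{1/2}\|z\|_Q^{1/2}.
\]
Young's inequality and Theorem~\ref{th:control} now yield
\[
\|z\|_Q\le C\big(i^4\ell^{2+\kappa}+\ell^2\|w\|_Q\big)\le C\big(i^4\ell^{2+\kappa}+\ell^2\|z\|_Q^{\kappa/(2+\kappa)}\big).
\]
For $Z\coloneqq\ell^{-2-\kappa}\|z\|_Q$ this reads $Z\le C(i^4+Z^{\kappa/(2+\kappa)})$, so $Z\le Ci^4$. Using Theorem~\ref{th:control} once more, we have
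\[
\|z\|_Q\le Ci^4\ell^{2+\kappa},\qquad\|w\|_Q\le Ci^4\ell^\kappa .
\]
Letting $i\to\infty$ proves uniqueness. The estimates follow by choosing $i$ with $\ell_{i+1}^{d+5}<\delta\le\ell_i^{d+5}$.

(b) Now let $J^*(g)$ be the optimal value with $y_\Omega=g$, and let $\phi(g)\coloneqq\frac12\|g\|^2-J^*(g)/\alpha$ on $X=H$. The final state of a $\delta$-optimal control is a $\delta/\alpha$-subgradient. We choose $e_n=\varphi_n$, $\nu_n=n^{1/d}$, $\Lambda_i=\{n\le\ell^{-d}\}$ and $\delta_i=\ell^{d+3}/\alpha$. By \eqref{eq:apriori} and \eqref{eq:weyl}, Lemma~\ref{lem:gauss} applies with $K_i=Ci^{3/2}\ell^{1-d}$.

Let $y_\Omega\notin\mathcal N$, let $i$ be large, and let $z$ be the difference of the states of two $\ell^{d+3}$-optimal controls. Lemma~\ref{lem:gauss}, \eqref{eq:weyl} and Theorem~\ref{th:final} give
\[
\|z(T)\|\le Ci^3\ell^2+C\ell\|z(T)\|_{H^1(\Omega)}\le Ci^3\ell^2+C\ell\big(\ell^{d+3}+\|z(T)\|\big)^{1/2}.
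\]
Hence $\|z(T)\|\le Ci^3\ell^2$, and we conclude as in (a).
\end{proof}

This leads to our main result. The exceptional sets are those of Theorem~\ref{th:growth}, so they do not depend on the grids.

\begin{theorem}\label{th:main}
Let Assumptions~\ref{assu} hold. On an arbitrary grid with maximal step size $\tau$, let $u_\tau\in U_\tau$ solve \eqref{eq:Ptau}, or merely satisfy $J_\tau(u_\tau)\le J_\tau^*+\tau^\kappa$. Let $y_\tau=S_\tau(u_\tau)$.
\begin{enumerate}
\item[(a)] Let $\beta>0$ and fix $y_\Omega$. For almost every $y_Q\in L^2(Q)$, problem \eqref{eq:P} has a unique optimal pair $(\bar u,\bar y)$, and there are $C,\tau_0>0$ such that for $\tau\le\tau_0$
\begin{align*}
\|u_\tau-\bar u\|_{L^2(Q)}&\le C|\log\tau|^4\,\tau^{\frac{\kappa^2}{d+5}},\\
\sup_{t\in[0,T]}\|y_\tau(t)-\bar y(t)\|_{L^2(\Omega)}&\le C|\log\tau|^4\,\tau^{\frac{\kappa(1+\kappa)}{d+5}},\\
\|y_\tau-\bar y\|_{L^2(Q)}&\le C|\log\tau|^4\,\tau^{\frac{\kappa(2+\kappa)}{d+5}}.
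\end{align*}
\item[(b)] Let $\alpha>0$ and fix $y_Q$. For almost every $y_\Omega\in L^2(\Omega)$, the optimal final state $\bar y(T)$ is unique, and there are $C,\tau_0>0$ such that for $\tau\le\tau_0$
\[
\|y_\tau(T)-\bar y(T)\|_{L^2(\Omega)}\le C|\log\tau|^3\,\tau^{\frac{2\kappa}{d+3}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{th:value}, $u_\tau$ is $\delta$-optimal with $\delta=C\tau^\kappa$. Theorem~\ref{th:growth} and \eqref{eq:interp} give all estimates with $S(u_\tau)$ in place of $y_\tau$. By Theorem~\ref{th:value} and \eqref{eq:dapriori}, we have $\sup_t\|S(u_\tau)(t)-y_\tau(t)\|\le C\sqrt\tau$. None of the stated exponents exceeds $\frac12$, so the claims follow.
\end{proof}

For pure end time tracking, a small change of the discrete cost removes the need for subsequences for every target.

\begin{corollary}\label{cor:select}
Let $\beta=0$ and let $y_\Omega\in L^2(\Omega)$ be arbitrary. For almost every $g\in L^2(Q)$ there is an optimal control $\bar u$ of \eqref{eq:P} such that all minimizers $u_\tau\in U_\tau$ of
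\[
v\mapsto J_\tau(v)+\tfrac12\tau^{\kappa/2}\|S_\tau(v)-g\|_Q^2
\]
converge to $\bar u$ in $L^2(Q)$ as $\tau\to0$.
\end{corollary}

\begin{proof}
The set $\mathcal Y$ of optimal states is compact in $L^2(Q)$. Its points nearest to $g$ are subgradients of $\phi(g)\coloneqq\max_{y\in\mathcal Y}((g,y)_Q-\frac12\|y\|_Q^2)$. We apply Lemma~\ref{lem:gauss} as in the proof of Theorem~\ref{th:growth}(a), with $\delta_i=\ell^{d+5}$. For almost every $g$, any two nearest points satisfy $\|P_i(y-y')\|_Q\to0$ and hence coincide. By Theorem~\ref{th:control} with $\delta=0$, the nearest point is the state of exactly one optimal control $\bar u$.

The constants in Theorem~\ref{th:value} are uniform for weights $\beta\le1$. With the weight $\tau^{\kappa/2}$ and the target $g$, that theorem gives
\[
J(u_\tau)+\tfrac12\tau^{\kappa/2}\|S(u_\tau)-g\|_Q^2\le J^*+\tfrac12\tau^{\kappa/2}\operatorname{dist}(g,\mathcal Y)^2+C\tau^\kappa .
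\]
Thus $J(u_\tau)\to J^*$ and $\limsup_{\tau\to0}\|S(u_\tau)-g\|_Q\le\operatorname{dist}(g,\mathcal Y)$. Every subsequence therefore has a strongly convergent subsequence, and its limit can only be $\bar u$.
\end{proof}

Finally we show that exceptional end time targets do occur, already in the setting of \cite{BM} and with a unique optimal control.

\begin{theorem}\label{th:slow}
Let $\varrho:[0,1]\to[0,\infty)$ be continuous and nondecreasing with $\varrho(0)=0$. Let $\Omega=(0,1)^d$, $T=4$, $A=\frac12|\cdot|^2$, $y_0=0$, $y_\Omega=3$ and $(\alpha,\beta,\lambda)=(1,0,\frac12)$. There is a potential $\psi$ satisfying \cite[Assumptions~1.1]{BM} for which the optimal pair $(\bar u,\bar y)$ is unique and the following holds with some $c>0$. For every small $\tau$ there is a grid with maximal step size $\tau$ on which all solutions of \eqref{eq:Ptau} satisfy
\[
\|y_\tau(T)-\bar y(T)\|\ge\varrho(\tau),\qquad\|u_\tau-\bar u\|_Q\ge c\,\varrho(\tau).
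\]
\end{theorem}

\begin{proof}
\emph{The potential.} Let $r(\tau)\coloneqq2\varrho(\tau)+\sqrt\tau$, and define $\chi$ on $[0,1]$ by $\chi(2r(\tau))=\tau^3$. Then $\chi$ is continuous and strictly increasing, with $0\le\chi(s)\le(s/2)^6\le s/2$. Let $\psi(0)=0$ and
\[
\psi'(s)\coloneqq\begin{cases}s,&s\le0,\\(2-\chi(1))\sqrt s,&0\le s\le1,\\3-s-\chi(2-s),&1\le s\le2,\\s-1,&s\ge2.\end{cases}
\]
Then $\psi\in C^1(\R)$, $\psi\ge0$ and $|\psi'(s)-1|\le|s-2|$. The function $f(s)\coloneqq\psi(s)+\frac12(s-3)^2$ is convex and has the unique minimizer $2$. So Assumptions~\ref{assu} hold with $C_A=\omega=\kappa=1$. Since $\psi'(s)-s$ is bounded, the mollifications $\psi_n$ of $\psi$ have bounded second derivatives. They also satisfy $\psi_n''\ge-1$, $0\le\psi_n\le C(\psi+1)$ and $\psi_n\to\psi$ in $C^1_{\mathrm{loc}}$, as required in \cite{BM}.

\emph{The continuous problem.} By \eqref{eq:action},
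\[
J(u)=\int_\Omega f(y(T))+\tfrac12\|\nabla y(T)\|^2+\tfrac14\|\dot y-\xi\|_Q^2\ge f(2).
\]
We have $\int_0^2\mathrm ds/\psi'(s)\le3$. Hence, for $x\in[0,2]$ and $T'\ge3$, the equation $\dot y=\psi'(y)$ has a $C^1$-solution with $y(0)=0$ and $y(T')=x$. Regarded as a spatially constant state, it has the control $u=2\psi'(y)$, and $\frac14\int_0^{T'}\|u\|^2=\psi(x)$. Taking $x=2$ and $T'=T$ shows $J^*=f(2)$. Every optimal state thus satisfies $y(T)=2$ and $\dot y=\xi$. This is a uniquely solvable problem in reversed time, so the optimal pair is unique.

\emph{Upper bound for $J_\tau^*$.} Write $r=r(\tau)$, $\zeta\coloneqq2-r$, $h\coloneqq\tau\psi'(\zeta)$ and $x\coloneqq\zeta-h$. For small $\tau$ we have $\tau(1+r/2)\le h\le r\le\frac12$. Let the last step of the grid have length $\tau$. On $[0,T-\tau]$ we sample the path above that ends in $x$. We use steps of length at most $\tau^3$, so fine that the discrete control cost on this interval is at most $\psi(x)+\tau^3$. This is possible because the path is $C^1$. A last step from $x$ to $\zeta$ costs $h\psi'(\zeta)$. Since $f'(\zeta)\le0$ and $f(x)-f(2)\le\chi(2r)=\tau^3$,
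\begin{align*}
J_\tau^*&\le\psi(x)+h\psi'(\zeta)+\tfrac12(\zeta-3)^2+\tau^3=f(x)+hf'(\zeta)-\tfrac12h^2+\tau^3\\
&\le f(2)-\tfrac12\tau^2(1+r/2)^2+2\tau^3 .
\end{align*}

\emph{Lower bound for $J_\tau^*$.} Let $u_\tau$ solve \eqref{eq:Ptau} on this grid. Put $D_j\coloneqq y_j-y_{j-1}$ and $e\coloneqq\|y_N-2\|$. By \eqref{eq:scheme} and \eqref{eq:subgrad},
\begin{align*}
\frac{\tau_j}4\|u_j\|^2&=\frac{\|D_j-\tau_j\xi_j\|^2}{4\tau_j}+(\xi_j,D_j)\\
&\ge\E(y_j)-\E(y_{j-1})+\Big[\frac{\|D_j-\tau_j\xi_j\|^2}{4\tau_j}+\frac12\|\nabla D_j\|^2-\frac12\|D_j\|^2\Big].
\end{align*}
By \eqref{eq:dapriori}, the brackets with $j<N$ sum to at least $-C\tau^3$. Let $m\coloneqq\int_\Omega D_N$ and $k\coloneqq\int_\Omega\xi_N=\int_\Omega\psi'(y_N)$, so that $|k|\le1+e$. By the Poincar\'e inequality on the unit cube, the last bracket is at least
\[
\frac{(m-\tau k)^2}{4\tau}-\frac{m^2}2\ge-\frac{\tau^2k^2}{2(1-2\tau)} .
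\]
Summing over $j$ and adding the end time cost gives
\[
J_\tau^*\ge f(2)-\frac{\tau^2(1+e)^2}{2(1-2\tau)}-C\tau^3 .
\]

The two bounds show $(1+e)^2\ge(1+r/2)^2-C\tau$. Hence $e\ge\varrho(\tau)+\frac12\sqrt\tau-C\tau$, which proves the first claim. By Theorem~\ref{th:value}, we also have $\|S(u_\tau)(T)-2\|\ge e-C\tau\ge\varrho(\tau)$ for small $\tau$. The second claim now follows from \eqref{eq:stab}.
\end{proof}

\begin{remark}
Theorem~\ref{th:growth} does not refer to the discretization. It turns any bound on $J(u)-J^*$ into an error estimate, for example a bound obtained after regularizing $A$ or $\psi$. We do not claim that the exponents in Theorem~\ref{th:main} are optimal. We also leave open whether, for $\beta=0$, the optimal control itself is unique for almost every $y_\Omega$.
\end{remark}

\end{document}
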